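\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{On The Gap of Whittle's Relaxation For Heterogeneous Mixing Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler serves $M$ of $N$ users in each slot, and every user is a finite Markov decision process with its own parameters. Minimizing a capped age of information is one instance. Policies for such problems are judged against Whittle's relaxation, so the gap between this benchmark and the optimal average cost is a basic quantity. We characterize the gap instance by instance. We assume that the relaxed policies mix uniformly, that a positive fraction of them use both actions, and that the transitions are sufficiently noisy. Up to a superpolynomially small term, the gap lies between $\Phi(\sqrt N/(C\log N))$ and $\Phi(C\sqrt N\log N)$. Here $\Phi(r)$ is the least price of writing the constant $r$ as a combination, with analytic coefficients, of the users' marginal work functions. No classes, indexability, stability or recurrence are assumed. For fixed classes with positive transition probabilities, we deduce that the total gap is either exponentially small or, up to logarithms, one of $1,N^{1/3},N^{2/5},N^{3/7},\ldots$ or $\sqrt N$. All these cases occur. After a small fixed random perturbation of such classes, when they are non-degenerate, the gap is with high probability of order $1$ up to logarithms, whether or not the classes were stable.
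\end{abstract}

\section{Introduction}
Monitoring and control applications need recent information about many devices, and they collect it through few channels. The Age of Information (\textbf{AoI}) measures how stale this information is \cite{kaul}. A basic problem asks which $M$ of $N$ users should transmit over unreliable links in each slot so that the average age is smallest \cite{kadota}. This is a Restless Multi-Armed Bandit (\textbf{RMAB}) problem \cite{whittle}, and such problems are intractable in general \cite{pt}. Policies are therefore compared with Whittle's relaxation, in which the budget $M$ is imposed only on average. Every guarantee obtained in this way is limited by the \emph{relaxation gap}, the difference between the optimal cost and the relaxed cost. All gaps below are totals over the $N$ users.

Maatouk, Kriouile, Assaad and Ephremides \cite{source} made this comparison for Whittle's index policy, with capped ages and finitely many classes. Their main step is spectral: they compute the characteristic polynomial of the linearized fluid dynamics and locate its roots inside the unit circle. They deduce local asymptotic optimality, and global asymptotic optimality under a recurrence assumption that is checked numerically. That assumption was removed in \cite{kriouile} for two classes, under a condition on $M/N$.

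For general RMABs with identical users, the gap is $o(N)$ under a global attractor condition \cite{ww}. It is exponentially small if the instance is also non-degenerate \cite{ggy}. Hong, Xie, Chen and Wang proved the bound $O(\sqrt N)$ without an attractor \cite{hong1}. They also proved that non-degeneracy and local stability give an exponentially small gap, and that a family of locally unstable instances has gap $\Omega(\sqrt N)$ \cite{hong2}. Rates better than $\sqrt N$ have been obtained for finite horizons \cite{zf,ywy} and for weakly coupled processes \cite{hong3} as well. When each user has its own parameters, the best bound that we know for the average cost is $O(\sqrt N)$ \cite{zhw}; see also \cite{ng}. To our knowledge, earlier work does not determine the gap of a given heterogeneous network. Nor does it say what replaces local stability when there are no classes.

Our starting point is that the polynomials computed in \cite{source} describe a \emph{single} user. They are the numerators and denominators of its marginal work \cite{nino}, viewed as a function of a complex discount factor. This function makes sense without classes, and we show that it governs the gap. Our contributions are the following:
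\begin{itemize}
\item We define a convex program $\Phi$ from the marginal work functions and the reduced costs of the relaxation. Under a mixing assumption and a noise assumption, we bound the gap from both sides by values of $\Phi$ at arguments within a logarithmic factor of $\sqrt N$. The upper bound comes from an explicit policy.
\item We classify the gap, up to logarithms, for all fixed classes with positive transition probabilities, including degenerate ones. Between the stable and unstable cases of \cite{hong2} lies an infinite sequence of orders $N^{(m-1)/(2m-1)}$, $m\ge1$, and each of them occurs.
\item We show that, for non-degenerate classes of this kind, both the exponential rate and the $\sqrt N$ barrier depend on users being exactly identical. After a small fixed random perturbation, the gap lies with high probability between $c/\log^2N$ and $C\log^2N$.
\end{itemize}

Several ideas that we use are borrowed. The obstruction caused by zeros in the unit disc and the use of B\'ezout identities are classical in linear control \cite{astrom,vidyasagar}. Our warm-up phase adapts the ID policy of \cite{hong1}, and our rounding step is in the style of \cite{bf}. The converse uses the argument behind the level-one inequality \cite{talagrand}, together with Carleson's corona theorem \cite{carleson}.

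Section II gives the model. Section III introduces the relaxation and the marginal work functions. Section IV states the characterization, Section V applies it to the many-users regime, and Section VI concludes. The proofs are in the appendices.

\section{System Model}
\subsection{Network description}
Time is slotted. In slot $t$, user $i\in\{1,\ldots,N\}$ is in a state $S_i(t)\in\{1,\ldots,L\}$, where $L\ge2$. The scheduler sees all states and picks actions $a_i(t)\in\{0,1\}$, with $1$ meaning that the user is scheduled. In state $s$ and under action $a$, user $i$ incurs a cost $f_i(s,a)\in[0,1]$ and draws its next state from $P_i^a(s,\cdot)$, independently of the other users.

In the \emph{age model} of \cite{source}, the state is the age capped at $L$, and we take the cost to be $s/L$. A scheduled user returns to state $1$ with probability $p_i$. In all other cases, the state becomes $\min(s+1,L)$.

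\subsection{Problem formulation}
Let $0<M<N$ be an integer. A causal, possibly randomized, policy is feasible if $\sum_ia_i(t)=M$ in every slot. In the age model, allowing fewer than $M$ users does not change the optimum, because extra transmissions cannot increase an age. For an arbitrary initial state, the optimal cost is
\begin{equation*}
C^{PP,N}=\inf\,\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\E f_i(S_i(t),a_i(t)),
\end{equation*}
where the infimum is over feasible policies.

\section{Lagrangian Relaxation and Marginal Work}
\subsection{Relaxed problem}
The Relaxed Problem (\textbf{RP}) minimizes $\sum_{i,s,a}x_i(s,a)f_i(s,a)$ over probability vectors $x_i$ that satisfy
\begin{gather*}
\sum_ax_i(s',a)=\sum_{s,a}x_i(s,a)P_i^a(s,s')\quad\text{for all }i,s',\\
\sum_{i,s}x_i(s,1)=M.
\end{gather*}
We write $C^{RP,N}$ for its value and study
\[
\Gamma_N=C^{PP,N}-C^{RP,N}\ge0 .
\]
An optimal dual solution consists of a multiplier $W$, numbers $\theta_i$ and functions $V_i$ such that $C^{RP,N}=\sum_i\theta_i-WM$ and
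\begin{equation}
\Delta_i(s,a):=f_i(s,a)+Wa+P_i^aV_i(s)-V_i(s)-\theta_i\ge0.
\label{price}
\end{equation}
We call $\Delta_i(s,a)$ the \emph{price} of action $a$ in state $s$.

\begin{assumption}[Mixing]\label{mix}
There are an optimal dual solution and reference policies $\pi_i:\{1,\ldots,L\}\to\{0,1\}$, with transition matrices $P_i$, stationary laws $\mu_i$ and scheduling frequencies $\rho_i=\mu_i\pi_i$, such that:
\begin{enumerate}
\item[(i)] $\Delta_i(s,\pi_i(s))=0$ for all $i,s$;
\item[(ii)] $|\sum_i\rho_i-M|\le1$;
\item[(iii)] every entry of every $P_i^{n_0}$ is at least $\delta>0$;
\item[(iv)] at least $\delta N$ of the $\pi_i$ are not constant.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) hold whenever an optimal vertex of the RP visits all states. Indeed, a vertex has at most $NL+1$ positive entries, so it randomizes in at most one pair $(i,s)$, and we can round that decision. In particular, if all transition probabilities are at least $\delta$, only part (iv) is a restriction.

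The letters $c,C$ denote positive constants that depend only on $L,n_0,\delta$ and may change from line to line. We always take $N$ larger than such a constant.

\subsection{Marginal work}
A \emph{move} $j=(i,s)$ is the use of action $1-\pi_i(s)$ on user $i$ in state $s$. Its price is $\Delta_j=\Delta_i(s,1-\pi_i(s))$, and its sign is $\sigma_j=1-2\pi_i(s)$. Let $U_j(t)$ be the indicator that move $j$ is made in slot $t$. We set
\begin{gather*}
b_j=P_i^{1-\pi_i(s)}(s,\cdot)-P_i^{\pi_i(s)}(s,\cdot),\\
\varphi_{i,h}=(P_i)^h\pi_i-\rho_i,\qquad F_i(z,s)=\sum_{h\ge0}\varphi_{i,h}(s)z^h .
\end{gather*}

\begin{definition}
The marginal work function of $j=(i,s)$ is
\[
G_j(z)=\sum_{h\ge0}g_j(h)z^h=\sigma_j+z\,b_jF_i(z,\cdot).
\]
\end{definition}

Thus $g_j(h)$ is the change that the move causes in the probability of scheduling user $i$ after $h$ slots, if the user then follows $\pi_i$. For $0<z<1$, $\sigma_jG_j(z)$ is the discounted marginal work of \cite{nino}. We use the whole disc $|z|\le1$.

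Let $\mathcal F_t$ be the history up to and including the actions of slot $t$. For $t\ge1$, define the innovations
\[
e_t(h)=\sum_i\big(\varphi_{i,h}(S_i(t))-\E[\varphi_{i,h}(S_i(t))\mid\mathcal F_{t-1}]\big),
\]
and for $t\ge0$ let $\xi(t)=\sum_{h<t}e_{t-h}(h)$. The symbol $*$ denotes convolution of sequences indexed by $0,1,\ldots$

\begin{proposition}\label{basic}
Under Assumption~\ref{mix}, $\Delta_j\le C$, and $|\varphi_{i,h}|,|g_j(h)|\le C\lambda^h$ for a constant $\lambda\in(0,1)$. The cost of a feasible policy is
\begin{equation}
C^{RP,N}+\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_j\Delta_j\E U_j(t).
\label{cost}
\end{equation}
Under any policy, feasible or not,
\begin{equation}
\sum_ia_i(t)=\sum_i\big(\rho_i+\varphi_{i,t}(S_i(0))\big)+\xi(t)+\sum_j(g_j*U_j)(t).
\label{budget}
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\subsection{The noise}
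A lower bound on the gap needs randomness in the transitions. For a feasible point $x$ of the RP, let
\[
v(x,z)=\sum_{i,s,a}x_i(s,a)\operatorname{Var}_{S'\sim P_i^a(s,\cdot)}F_i(z,S'),
\]
where $\operatorname{Var}Z=\E|Z-\E Z|^2$.

\begin{assumption}[Noise]\label{noise}
For every feasible $x$, we have $v(x,z)\ge\delta N$ at $z=0$ and at every $|z|\le1$ with $\min_j|G_j(z)|<\delta$.
\end{assumption}

\begin{proposition}\label{examples}
Fix $\delta_0>0$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{mix} holds and all transition probabilities are at least $\delta_0$, then both assumptions hold with $\delta\delta_0/8$ in place of $\delta$.
\item[(b)] In the age model, let $p_i\in[\delta_0,1-\delta_0]$, and suppose that (i) and (ii) hold for policies that schedule user $i$ if and only if $s\ge l_i$, where $2\le l_i\le L$. Then both assumptions hold, with constants depending only on $L$ and $\delta_0$. Moreover, with $\chi_n(z)=1+p_i(z+\cdots+z^{n-1})$,
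\begin{equation}
G_{(i,s)}=\begin{cases}\chi_{l_i-s}/\chi_{l_i}&\text{if }s<l_i,\\ -1/\chi_{l_i}&\text{if }s\ge l_i,\end{cases}
\label{age}
\end{equation}
and these functions have no zero in $|z|\le1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

The polynomials $\chi_n$ are, with their coefficients reversed, the nontrivial factors of the characteristic polynomial in \cite[Theorem~3]{source}.

\section{Characterization of the Gap}
For a power series $K$, we write $\|K\|_1$ and $\|K\|_2$ for the $\ell^1$ and $\ell^2$ norms of its coefficients.

\begin{definition}[B\'ezout cost]
For $r\ge0$, $\Phi(r)$ is the infimum of $\sum_j\Delta_jy_j$ over numbers $y_j$ and power series $K_j$ with real coefficients such that
\begin{gather}
\sum_jG_j(z)K_j(z)=r\quad\text{for all }|z|<1,\label{bezout}\\
\|K_j\|_2\le y_j\le1,\qquad\Big|\sum_jG_j(1)y_j\Big|\le1.\label{balance}
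\end{gather}
We set $\Phi(r)=\infty$ if there is no solution.
\end{definition}

The program is convex, and $\Phi$ is nondecreasing. Identity \eqref{bezout} describes a sequence of moves that changes the number of scheduled users by $r$ now and has no net effect afterwards. A move cannot be made a negative number of times. Its average frequency $y_j$ must therefore cover its fluctuations, whose size is $\|K_j\|_2$. The last constraint, which we call \emph{balance}, says that these frequencies preserve the average budget.

\begin{theorem}[Achievability]\label{upper}
Under Assumption~\ref{mix}, there is a constant $C_1$ such that, for every $r\ge C_1\sqrt N\log N$,
\[
\Gamma_N\le\Phi(r)+e^{-cr^2/N}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The policy behind Theorem~\ref{upper} is not an index policy. It passes the observed noise through filters derived from the $K_j$ to obtain a target frequency for each move. It then selects, among randomly sampled moves, a set that uses exactly $M$ channels and has nearly the same future effect as the targets.

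\begin{theorem}[Converse]\label{lower}
Under Assumptions~\ref{mix} and~\ref{noise}, for every $0<\epsilon\le1/N$,
\[
\Gamma_N\ge\Phi\Big(c\sqrt{N/\log(1/\epsilon)}\Big)-\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The proof extracts a solution of \eqref{bezout} from an arbitrary policy. Taking $\epsilon=N^{-\log N}$ and combining the two theorems gives our main result.

\begin{corollary}\label{main}
Under Assumptions~\ref{mix} and~\ref{noise},
\begin{multline*}
\Phi\Big(\frac{\sqrt N}{C\log N}\Big)-N^{-\log N}\le\Gamma_N\\
\le\Phi\big(C\sqrt N\log N\big)+N^{-\log N}.
\end{multline*}
\end{corollary}

\begin{remark}
Setting $z=0$ in \eqref{bezout} shows that $\sum_jy_j\ge r$ is always necessary. In the setting of Proposition~\ref{examples}(b), any balanced $y\in[0,1]^{NL}$ with $\sum_jy_j\ge Cr$ is also sufficient, since we can take $K_j=ry_j/(G_j\sum_{j'}y_{j'})$. The spectral computation of \cite{source} thus says that the dynamics of the age model create no obstruction, with or without classes. In other RMABs the $G_j$ can vanish in the disc.
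\end{remark}

\section{The Many-Users Regime}
In this section, constants may also depend on the classes, on $\alpha$ and on the radius of the perturbation.

\subsection{Fixed classes}
Fix finitely many classes whose transition probabilities are all positive. Class $k$ has $\gamma_kN$ users, with $\gamma_k>0$, and $M=\alpha N$, with $0<\alpha<1$. As in \cite{source}, $N$ grows along values for which these numbers are integers.

The RP reduces to a linear program with one vector $x_k$ per class, which does not depend on $N$. By strict complementarity \cite{gt}, it has an optimal primal-dual pair in which $x_k(s,a)>0$ if and only if $\Delta_k(s,a)=0$. Fix such a pair. Among the deterministic policies of class $k$ that use only actions of zero price, choose $\pi_k^-$ and $\pi_k^+$ with the least and the greatest scheduling frequencies, $\rho_k^-$ and $\rho_k^+$.

Let $\mathcal G_0$ be the set of marginal work functions of the zero-price moves, taken with respect to the policies $\pi_k^\pm$. A \emph{common zero} is a point where all functions of $\mathcal G_0$ vanish, and its order is the least of their orders there. If $\mathcal G_0$ is empty, every point is a common zero.

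\begin{theorem}[Classification]\label{classes}
If all the policies $\pi_k^\pm$ are constant, then $\Gamma_N=0$ for large $N$. Otherwise, the following holds for large $N$.
\begin{enumerate}
\item If there is no common zero in $|z|\le1$, then $\Gamma_N\le e^{-cN}$.
\item If there is a common zero in $|z|<1$, then
\[
c\sqrt N/\log N\le\Gamma_N\le C\sqrt N\log N .
\]
\item In the remaining case, let $m$ be the largest order of a common zero on $|z|=1$. Then
\[
cN^{\frac{m-1}{2m-1}}/\log^2N\le\Gamma_N\le CN^{\frac{m-1}{2m-1}}\log^2N .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:classes}.
\end{IEEEproof}

We call the classes \emph{non-degenerate} if exactly one pair $(k,s)$ has two actions of zero price and $\rho_k^-<\rho_k^+$ for its class. This class and this state are called \emph{critical}.

\begin{remark}
For non-degenerate classes, the linearized fluid dynamics meets the budget by adjusting only the critical move. Its diagonal block for the critical class is $Q=P-\sigma\pi b$, acting on row vectors with zero sum. This matrix is the same for $\pi=\pi_k^-$ and $\pi=\pi_k^+$. On that space, the matrix determinant lemma gives
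\[
\det(I-zQ)=\sigma G(z)\det(I-zP),
\]
and the last factor has no zero in $|z|\le1$. Cases 1, 2 and 3 therefore correspond to a spectral radius of $Q$ below, above and equal to $1$. Cases 1 and 2 agree with \cite{hong2}, whose lower bound has no logarithmic loss. In case 3, $m$ is the largest algebraic multiplicity of an eigenvalue on the unit circle.
\end{remark}

\begin{proposition}\label{occur}
Cases 1 and 2, and case 3 for every $m\ge1$, occur with a single non-degenerate class.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:occur}.
\end{IEEEproof}

\subsection{Perturbed classes}
Classes usually stand for users that are similar but not identical. To model this, we draw the parameters $(P_i^0,P_i^1,f_i)$ of each user independently and uniformly from the ball of radius $\epsilon$ around those of its class. The ball is taken in the affine space where the rows of the transition matrices sum to $1$. The scheduler knows the parameters.

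\begin{theorem}\label{perturbed}
Consider non-degenerate classes with positive transition probabilities and costs in $(0,1)$. For every sufficiently small fixed $\epsilon>0$, the perturbed network satisfies
\[
c/\log^2N\le\Gamma_N\le C\log^2N
\]
with probability tending to $1$ as $N\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:perturbed}.
\end{IEEEproof}

Hence, with high probability, the policy of Theorem~\ref{upper} is within $O(\log^2N/N)$ of optimal per user, even if the classes are unstable. The perturbation has two effects. It gives the critical moves small positive prices, which removes the exponential rate. It also separates their zeros, which removes the $\sqrt N$ barrier.

\section{Conclusion}
For mixing and sufficiently noisy restless bandits, we have bounded the gap of Whittle's relaxation from both sides by the price of a B\'ezout identity among the marginal work functions. This carries the spectral condition of \cite{source} over to networks without classes, and it gives the polynomial order of the gap for all fixed classes with positive transition probabilities. Our two bounds differ by logarithmic factors in the argument of $\Phi$, and our constants depend on the number of states and on the mixing rate. The exact logarithms are left open.

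\appendices
\section{Proof of Proposition \ref{basic}}\label{app:basic}
Part (iii) of Assumption~\ref{mix} is Doeblin's condition. It gives $\mu_i\ge\delta$ and $|\varphi_{i,h}|\le C\lambda^h$. The bound on $g_j$ follows from $g_j(h+1)=b_j\varphi_{i,h}$.

Averaging \eqref{price} under a stationary law of the constant action $a$ gives $\theta_i\le1+Wa$. Averaging it under $\pi_i$ gives $\theta_i\ge W\rho_i$. A nonconstant $\pi_i$ has $\delta\le\rho_i\le1-\delta$, so $|W|\le1/\delta$. Each $V_i$ then solves a Poisson equation for $P_i$ with a bounded right-hand side. Its oscillation is therefore at most $C$, and $\Delta_j\le C$. Summing \eqref{price} over users and slots gives \eqref{cost}, since the terms in $V_i$ telescope in expectation.

Finally, let $Y_t(h)=\sum_i\varphi_{i,h}(S_i(t))$. By the definitions,
\[
Y_t(h)=Y_{t-1}(h+1)+\sum_jg_j(h+1)U_j(t-1)+e_t(h).
\]
Also, $\sum_ia_i(t)=\sum_i\rho_i+Y_t(0)+\sum_j\sigma_jU_j(t)$. Iterating the recursion from $h=0$ gives \eqref{budget}.

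\section{Proof of Proposition \ref{examples}}\label{app:examples}
(a) We have $\pi_i-\rho_i=F_i(z,\cdot)-zP_iF_i(z,\cdot)$. If $\pi_i$ is not constant and $|z|\le1$, it follows that two values of $F_i(z,\cdot)$ are at distance at least $1/2$. Each variance of user $i$ in $v(x,z)$ is then at least $\delta_0/8$, and at least $\delta N$ users are of this kind.

(b) We drop the index $i$ and put $q=1-p$. Any state $s$ is reached in exactly $2L$ slots if there is no success for $2L-s$ slots, then one success, then none for $s-1$ slots. This gives (iii), and (iv) is clear.

From state $s$, the generating function of the scheduling probabilities is $z^{(l-s)^+}/(1-qz-pz^l)$. Together with $(1-z)\chi_n=1-qz-pz^n$, this gives \eqref{age}. In the closed disc, $qz+pz^n=1$ forces $z=1$, and $\chi_n(1)>0$. So $\chi_n$ has no zero there, and $|G_j|\ge c$ by compactness. For small $\delta$, only $z=0$ remains to be checked in Assumption~\ref{noise}.

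Let $A=\sum_sx(s,1)$ be the scheduling frequency of one user. Stationarity gives mass $pA$ to state $1$, and hence mass at least $q^{L-2}pA$ to state $L-1$. The equation at state $L$ then gives $x(L,1)\ge q^{L-1}A$. The variance for the pair $(L,1)$ at $z=0$ is $pq$. Summing over users, $v(x,0)\ge cM$, and $M\ge cN$ by (ii).

\section{Proof of Theorem \ref{upper}}\label{app:upper}
Fix $y_j,K_j$ that satisfy \eqref{bezout} and \eqref{balance}. Setting $z=0$ gives
\begin{equation}
r\le\sum_jy_j\le NL.\label{mass}
\end{equation}
We construct a feasible policy whose average price is at most $\sum_j\Delta_jy_j+e^{-cr^2/N}$. By \eqref{cost}, this proves the theorem. We first shorten the memory of the filters.

\begin{lemma}\label{short}
There are real series $\tilde K_j=\sum_hk_j(h)z^h$ with $\sum_jG_j\tilde K_j=r$, $\|\tilde K_j\|_2\le2y_j$ and $\|\tilde K_j\|_1\le CNy_j/r$.
\end{lemma}
\begin{IEEEproof}
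Let $\tau=cr^2/N^2\le1/2$ and write $K^\circ(z)=K((1-\tau)z)$. Then $\|G_j-G_j^\circ\|_1\le C\tau$, and $\|K_j^\circ\|_1\le y_j/\sqrt\tau$ by Cauchy--Schwarz. Put $H=\sum_jG_jK_j^\circ$. Since $\sum_jG_j^\circ K_j^\circ=r$, we get $\|H-r\|_1\le CN\sqrt\tau\le r/2$ for small $c$. The Neumann series gives $\|r/H\|_1\le2$. Take $\tilde K_j=rK_j^\circ/H$.
\end{IEEEproof}

\subsection{Constants and baseline policies}
For $D=\sum_hd(h)z^h$, let $\|D\|_*=\sum_h\lambda^{-h/2}|d(h)|$. Choose a constant $C_0\ge1$ with $\|G_j\|_*\le C_0$ for all $j$. We then fix, in this order, a small constant $\kappa\le2^{-n_0}\delta/(16L)$, a small constant $\eta$ and a large constant $C_1$. Put
\[
R=\eta r^2/N .
\]
Below, the constants $C$ do not depend on $\eta$. An event is \emph{negligible} if its probability is at most $e^{-cr^2/N}$, where $c$ may depend on $\eta$. Since $C_1$ is large, a union of $e^{C\log^2N}$ negligible events is negligible.

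In every slot, each user $i$ independently draws a \emph{ticket}. It equals $s$ with probability $y_{(i,s)}/(2L)$ and is blank otherwise. The move $(i,s)$ is a \emph{candidate} if both the ticket and the state of user $i$ equal $s$. Define
\[
\bar\mu_i=\mu_i+\kappa\sum_sy_{(i,s)}\sum_{h\ge0}b_{(i,s)}(P_i)^h .
\]
For small $\kappa$, this is a probability vector with entries at least $\delta/2$. The \emph{baseline policy} of user $i$ makes a candidate move $(i,s)$ with probability $2L\kappa/\bar\mu_i(s)$, and otherwise follows $\pi_i$. Its stationary law is $\bar\mu_i$, because $\bar\mu_i=\bar\mu_iP_i+\kappa\sum_sy_{(i,s)}b_{(i,s)}$. Its scheduling frequency is
\[
\bar\rho_i=\rho_i+\kappa\sum_sy_{(i,s)}G_{(i,s)}(1).
\]
Hence $|\sum_i\bar\rho_i-M|\le2$. For small $\kappa$, we also have $\delta/2\le\bar\rho_i\le1-\delta/2$ whenever $\pi_i$ is not constant.

The baseline transition matrix is at least $P_i/2$ entrywise. We can therefore fix an integer $h_0$, with $n_0\le h_0\le C\log N$, such that every baseline chain is within $1/N$ of stationarity in total variation after $h_0$ slots, and
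\begin{equation}
\sum_{h\ge h_0}\lambda^{-h/2}|g_j(h)|\le\frac1{2NL}\quad\text{for all }j.\label{tail}
\end{equation}

\subsection{The policy}
Time is divided into epochs of $Nh_0+T$ slots, where $T$ is chosen at the end. Each epoch has two phases. If a phase \emph{fails}, the policy schedules any $M$ users until the epoch ends. All estimates hold for any state at the start of the epoch.

\emph{1) Warm-up, $Nh_0$ slots.} Each user with nonconstant $\pi_i$ joins a \emph{reserve} independently with probability $\eta r/N\le1/2$. The users outside the reserve are released one at a time, every $h_0$ slots, starting in the first slot. A released user follows its baseline policy. The unreleased users, including the reserve, bring the number of scheduled users to $M$. The phase fails if they cannot do so.

\emph{2) Tracking, $T$ slots.} We number these slots from $0$, and define $\xi$ from this origin. Let
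\[
Y(t)=\sum_i\big(\varphi_{i,t}(S_i(0))-\bar\mu_i\varphi_{i,t}\big).
\]
After seeing the states of slot $t$, the policy computes
\begin{align}
w(t)&=M-\sum_i\bar\rho_i-Y(t)-\xi(t)-\sum_{h=1}^td_{t-h}(h),\label{control}\\
u_j(t)&=\kappa y_j+(k_j*w)(t)/r .\nonumber
\end{align}
It then makes a set of candidate moves whose error
\[
D_t=\sum_hd_t(h)z^h:=\sum_j\big(U_j(t)-u_j(t)\big)G_j
\]
satisfies
\begin{equation}
d_t(0)=0,\qquad\|D_t\|_*\le4C_0R.\label{goal}
\end{equation}
The phase fails if no such set exists.

We check that the budget is met. The definition of $\bar\mu_i$ gives $\sum_i\bar\mu_i\varphi_{i,t}=\kappa\sum_jy_j\sum_{h>t}g_j(h)$. So \eqref{budget} becomes
\[
\sum_ia_i(t)=\sum_i\bar\rho_i+Y(t)+\xi(t)+\sum_j\big(g_j*(U_j-\kappa y_j)\big)(t).
\]
By Lemma~\ref{short}, the last sum equals $w(t)+\sum_{h=0}^td_{t-h}(h)$. Whichever moves are made in slot $t$, we thus have $\sum_ia_i(t)=M+d_t(0)$. Hence \eqref{goal} gives feasibility. The same identity shows that $\sum_j\sigma_ju_j(t)$ is an integer.

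To bound the probability of failure, we study a process that agrees with the policy until the first failure and ignores the budget afterwards. In this process, the releases continue and released users keep following their baseline policies during the warm-up. No move is made in a tracking slot once a failure has occurred.

\subsection{Failures are rare}
\begin{lemma}\label{warm}
Outside a negligible event, the warm-up does not fail and $\|Y\|_2\le C\eta r$.
\end{lemma}
\begin{IEEEproof}
By Chernoff's bound and \eqref{mass}, the size of the reserve lies in $[\delta\eta r/2,2\eta r]$ outside a negligible event. Condition on such a reserve. The sum of $\bar\rho_i$ over the unreleased users is then at distance at least $\delta^2\eta r/4$ from both $0$ and the number of these users. A failure therefore requires the number of scheduled released users to differ from the sum of their $\bar\rho_i$ by more than $\delta^2\eta r/4-2$.

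In any slot, all released users but at most one have followed their baseline policies for $h_0$ slots. Given the history $h_0$ slots earlier, their actions are independent, with means within $1/N$ of $\bar\rho_i$. Hoeffding's inequality and a union bound show that a failure is negligible.

Next, $Y$ is a sum of one sequence per user, each of $\ell^2$ norm at most $C$. The reserve contributes at most $C\eta r$. Given the history $h_0$ slots before tracking starts, the other terms are independent, with means of norm at most $C/N$. Their sum has expected norm at most $C\sqrt N$. By the bounded differences inequality, its norm exceeds $\eta r$ only on a negligible event.
\end{IEEEproof}

\begin{lemma}\label{select}
Fix a tracking slot $t$. Outside a negligible event, the following holds simultaneously for all vectors $u(t)$ such that $|u_j(t)-\kappa y_j|\le\kappa y_j/2$ for all $j$ and $\sum_j\sigma_ju_j(t)$ is an integer: some set of candidates satisfies \eqref{goal}.
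\end{lemma}
\begin{IEEEproof}
Let $\mathcal C$ be the set of candidates in slot $t$. We generate the transitions of each user from its own independent randomness. Condition on the reserve and on the history up to the states of slot $t-n_0$.

For $i$ outside the reserve, let $E_{i,s}$ be the following event: the tickets of user $i$ are blank in slots $t-n_0,\ldots,t-1$, following $\pi_i$ in these slots brings it to $s$, and its ticket in slot $t$ is $s$. On this event, $(i,s)\in\mathcal C$. These events are disjoint in $s$ and independent over $i$, and
\[
\Pr(E_{i,s})\ge2^{-n_0}\delta y_{(i,s)}/(2L)\ge8\kappa y_{(i,s)}.
\]
Fix a real sequence $\psi$ with $|\psi(h)|\le\lambda^{-h/2}$, and let $\omega_j=\langle\psi,g_j\rangle^+/C_0\in[0,1]$. We use $1-e^{-\omega_j}\ge\omega_j/2$ and then average over the reserve, which each user avoids independently with probability at least $1/2$. This gives
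\begin{align*}
\E e^{-\sum_{j\in\mathcal C}\omega_j}&\le\prod_i\Big(1-2\kappa\sum_sy_{(i,s)}\omega_{(i,s)}\Big)\\
&\le e^{-2\kappa\sum_jy_j\omega_j}.
\end{align*}
By Markov's inequality, $\sum_{j\in\mathcal C}\omega_j\ge2\kappa\sum_jy_j\omega_j-R/C_0$ except with probability $e^{-R/C_0}$.

By \eqref{tail}, a grid of $e^{C\log^2N}$ sequences supported on $h<h_0$ approximates every such $\psi$, with an error at most $1/(NL)$ in each $\langle\psi,g_j\rangle$. So, outside a negligible event, all such $\psi$ satisfy
\begin{equation}
\sum_{j\in\mathcal C}\langle\psi,g_j\rangle^+\ge2\kappa\sum_jy_j\langle\psi,g_j\rangle^+-R-2.\label{support}
\end{equation}

The rest of the proof is deterministic. The sequences $\psi$ form the dual unit ball of $\|\cdot\|_*$. The left side of \eqref{support} is the support function of the set $\{\sum_{j\in\mathcal C}v_jG_j:0\le v_j\le1\}$. Since $0\le u_j\le2\kappa y_j$, convex separation gives $v\in[0,1]^{\mathcal C}$ with
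\[
\Big\|\sum_{j\in\mathcal C}v_jG_j-\sum_ju_jG_j\Big\|_*\le R+2 .
\]
Consider the polytope of vectors in $[0,1]^{\mathcal C}$ that produce the same first $h_0$ coefficients as $v$. A vertex of it has at most $h_0$ fractional entries, which we round down. By \eqref{tail}, we obtain a set of candidates with error at most $R+3+C_0h_0\le2R$.

It remains to correct the constant coefficient. Let $\mathcal C^\pm$ be the candidates of each sign, and let $y^+=\sum_{j:\sigma_j=1}y_j$. Taking $\psi=(1,0,0,\ldots)$ in \eqref{support} gives $|\mathcal C^+|\ge2\kappa y^+-R-2$. By \eqref{mass}, and because $R\le\eta Lr$ with $\eta$ small,
\[
\sum_j\sigma_ju_j\le2\kappa y^+-\frac\kappa2\sum_jy_j\le2\kappa y^+-\frac{\kappa r}2\le|\mathcal C^+|.
\]
In the same way, $\sum_j\sigma_ju_j\ge-|\mathcal C^-|$. We can therefore add or remove candidates one at a time, each step bringing $\sum_j\sigma_jU_j$ one unit closer to the integer $\sum_j\sigma_ju_j$. At most $2R$ steps are needed, and the final error is at most $2R+2C_0R\le4C_0R$.
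\end{IEEEproof}

We now show that the targets stay in the range allowed by Lemma~\ref{select}. We have
\[
(k_j*\xi)(t)=\sum_{t'=1}^t\sum_{h=0}^{t-t'}k_j(t-t'-h)\,e_{t'}(h).
\]
Given $\mathcal F_{t'-1}$, the inner sum consists of $N$ independent centered terms, one per user, each bounded by $C\sum_h|k_j(t-t'-h)|\lambda^h$. By Young's inequality, the squares of these bounds sum over $t'$ to at most $Cy_j^2$. The Azuma--Hoeffding inequality shows that $|(k_j*\xi)(t)|>\eta ry_j$ is negligible for each $j$ and $t$.

Suppose that none of the negligible events above occurs, and that there is no failure before tracking slot $t$. By \eqref{goal}, the last sum in \eqref{control} is at most $CR$ in absolute value. Hence
\begin{align*}
|(k_j*w)(t)|&\le(2+CR)\|\tilde K_j\|_1+\|\tilde K_j\|_2\|Y\|_2+\eta ry_j\\
&\le C\eta ry_j\le\kappa ry_j/2
\end{align*}
for small $\eta$. Lemma~\ref{select} applies, so slot $t$ does not fail. By induction, an epoch fails with probability at most $(T+1)e^{-c_2r^2/N}$ for a constant $c_2>0$.

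Take $T=\lceil e^{c_2r^2/(2N)}\rceil$. Until a failure, the tracking phase makes only candidate moves, and these contribute an expected price of at most $\sum_j\Delta_jy_j$ per slot. Every other slot has price at most $CN$. The average price is thus at most
\[
\sum_j\Delta_jy_j+CN\Big(\frac{Nh_0}T+(T+1)e^{-c_2r^2/N}\Big).
\]
Since $r^2/N\ge C_1^2\log^2N$, the second term is at most $e^{-cr^2/N}$.

\section{Proof of Theorem \ref{lower}}\label{app:lower}
We use the corona theorem \cite{carleson} in the following form. If $H_1,\ldots,H_n$ are analytic and bounded by $B$ in the open unit disc, and $\sum_k|H_k|\ge\beta>0$ there, then $\sum_kH_kA_k=1$ for some analytic $A_k$ bounded by a constant that depends only on $n,B,\beta$. If the $H_k$ have real coefficients, the $A_k$ can be chosen with real coefficients, by averaging $A_k(z)$ and $\overline{A_k(\bar z)}$.

Fix a feasible policy, and let its cost be $C^{RP,N}+\Gamma$.

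\emph{1) Correlating the moves with the noise.} By a diagonal argument, there is a sequence of horizons along which the state-action frequencies converge to a feasible point $x$ of the RP, and the time averages of
\[
\E U_j(t),\qquad\E[U_j(t+h)e_t(n)],\qquad\E[e_t(h)e_t(n)]
\]
converge for all $j,h,n$. Call the first limit $y_j$. Let $K_{j,n}$ and $H_n$ be the power series whose coefficients of $z^h$ are the second and third limits. From \eqref{cost} and the expectation of \eqref{budget},
\begin{equation}
\sum_j\Delta_jy_j\le\Gamma,\qquad\sum_jG_j(1)y_j=M-\sum_i\rho_i.\label{means}
\end{equation}
Multiply \eqref{budget} at slot $t+h$ by $e_t(n)$ and take expectations. The constant terms, the moves made before slot $t$, and the innovations of other slots all contribute zero. Averaging over $t$ gives, coefficient by coefficient,
\begin{equation}
\sum_jG_jK_{j,n}=-H_n.\label{ideal}
\end{equation}
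The transitions of different users are conditionally independent. It follows that the coefficient of $z^h$ in $H_n$ is at most $CN\lambda^{n+h}$ in absolute value, and that
\begin{equation}
\sum_n\bar z^{\,n}H_n(z)=v(x,z)\quad\text{for }|z|\le1.\label{variance}
\end{equation}

\emph{2) Rare moves have small correlations.} Let $\psi$ be a finitely supported real sequence with $\|\psi\|_2=1$, and put $Z_t=\sum_h\psi(h)e_{t-h}(n)$ for large $t$. Hoeffding's lemma gives $\E e^{\beta Z_t}\le e^{C\beta^2N}$ for all $\beta$. For an event $E$ of probability $u>0$, Jensen's inequality then gives $e^{\beta\E[Z_t|E]}\le e^{C\beta^2N}/u$. Choosing $\beta=\sqrt{\log(e/u)/N}$, we get
\[
\E[Z_t\mathbf 1_E]\le C\sqrt N\,\phi(u),\qquad\phi(u):=u\sqrt{\log(e/u)}.
\]
With $\phi(0)=0$, the function $\phi$ is increasing and concave on $[0,1]$. Take $E=\{U_j(t)=1\}$, average over $t$, and take the supremum over $\psi$. This gives $\|K_{j,n}\|_2\le C\sqrt N\phi(y_j)$.

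Put $\epsilon'=\epsilon/N^2$ and $y_j'=(y_j+\epsilon')/2\le1$. By \eqref{means}, $y'$ is balanced and $\sum_j\Delta_jy_j'\le\Gamma+\epsilon$. Also, $\phi(y_j)\le2y_j'\sqrt{\log(e/\epsilon')}$.

Let $r_0=\sqrt{N/\log(1/\epsilon)}$. Call a function \emph{representable} if it equals $\sum_jG_jK_j$ for real series with $\|K_j\|_2\le Cy_j'/r_0$. By \eqref{ideal}, every $H_n/N$ is representable. It suffices to show that the constant $1$ is representable, since then $\Phi(r_0/C)\le\Gamma+\epsilon$.

\emph{3) A B\'ezout identity.} By \eqref{variance} and Assumption~\ref{noise}, $H_0(0)/N\ge\delta$. Evaluating the representation of $H_0/N$ at $0$ gives $\sum_jy_j'\ge cr_0$.

Since $|g_j(h)|\le C\lambda^h$, the moves can be split into at most $C$ groups within which the $G_j$ differ by at most $\delta/2$ on the disc. Some group $J$ has $\sum_{j\in J}y_j'\ge cr_0$. The average
\[
\bar G=\sum_{j\in J}y_j'G_j\Big/\sum_{j\in J}y_j'
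\]
is therefore representable.

Wherever $\min_j|G_j(z)|\ge\delta$, we have $|\bar G(z)|\ge\delta/2$. At every other point of the disc, \eqref{variance} and Assumption~\ref{noise} give $\sum_n|H_n(z)|\ge\delta N$. As $|H_n|\le CN\lambda^n$, a constant number $n_1$ of initial terms accounts for at least $\delta N/2$. The corona theorem now gives
\[
\bar GA+\sum_{n<n_1}A_nH_n/N=1,\qquad|A|,|A_n|\le C .
\]
Since $\|KA\|_2\le\|K\|_2\sup|A|$, the constant $1$ is representable. The constants do not depend on the policy, so the theorem follows.

\section{Proof of Theorem \ref{classes}}\label{app:classes}
Consider one user with reference policy $\pi$, and write $G_s$ for the marginal work function at state $s$. The definitions give, for both actions $a$,
\begin{equation}
a-\rho+z\big(P^aF(z,\cdot)\big)(s)-F(z,s)=\mathbf 1_{\{a\ne\pi(s)\}}G_s(z).\label{poisson}
\end{equation}
Set $z=1$ and average under any stationary state-action frequency $x$ of this user. We get
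\begin{equation}
\sum_sx(s,1)-\rho=\sum_sx(s,1-\pi(s))\,G_s(1).\label{rate}
\end{equation}
We note two consequences.

First, the functions $G_1,\ldots,G_L$ do not all vanish at any point $|z|\le1$. Suppose that they did. If $z\ne1$, then $I-zP^a$ is invertible because $P^a$ is positive, so \eqref{poisson} gives $F=(a-\rho)/(1-z)$ for both $a$. If $z=1$, then \eqref{rate} gives $\rho=a$ for both $a$. Both conclusions are impossible.

Second, if $\pi$ is not constant, then $G_s(1)$ takes both signs. This follows from \eqref{rate} applied to the two constant policies.

\emph{1) Reference policies.} Changing $\pi_k^-$ at one state by a zero-price move cannot lower its frequency. By \eqref{rate}, all its zero-price moves have $G_s(1)\ge0$, and one of them has $G_s(1)>0$ if and only if $\rho_k^-<\rho_k^+$. The same holds for $\pi_k^+$ with the opposite sign. The optimal vector $x_k$ gives positive mass to exactly the zero-price actions. By \eqref{rate} again, its scheduling frequency lies in $[\rho_k^-,\rho_k^+]$, and strictly inside if $\rho_k^-<\rho_k^+$. Hence, for some $\beta\in(0,1)$,
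\[
\alpha=\sum_k\gamma_k\big(\beta\rho_k^++(1-\beta)\rho_k^-\big).
\]
Give $\pi_k^+$ to $\lfloor\beta\gamma_kN\rfloor$ users of class $k$, and $\pi_k^-$ to the others. After switching a bounded number of users, we have $M-1<\sum_i\rho_i\le M$.

If all these policies are constant, then $\sum_i\rho_i=M$. Following them is feasible and has zero price, so $\Gamma_N=0$. Otherwise Assumption~\ref{mix} holds, and so does Assumption~\ref{noise} by Proposition~\ref{examples}(a).

\emph{2) An upper bound on $\Phi$.} The moves fall into finitely many types, each with at least $cN$ members. Masses and filters assigned to a type can be divided evenly among its members.

Let $\Pi$ be the real polynomial with $\Pi(0)=1$ whose zeros, with their orders, are the common zeros in $|z|\le1$. Put $\Pi=0$ if $\mathcal G_0$ is empty. The corona theorem, applied to the functions $G/\Pi$ when $\mathcal G_0$ is not empty, shows that $\Pi$ is a combination of the functions of $\mathcal G_0$ with bounded analytic coefficients. By the first consequence above, $1$ is such a combination of the functions of all types. We claim that, for real series $A$ and $B$,
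\begin{equation}
\begin{gathered}
r=\Pi A+B,\qquad\|A\|_2,\|B\|_2\le cN\\
\Longrightarrow\quad\Phi(r)\le C\|B\|_2 .
\end{gathered}\label{split}
\end{equation}
The two combinations give \eqref{bezout}, with mass at most $C(\|A\|_2+\|B\|_2)$ on the zero-price types and at most $C\|B\|_2$ on the others. It remains to restore the balance by adding mass. If $\rho_k^-<\rho_k^+$ for some $k$, there are zero-price types with both signs of $G(1)$, so this is free. Otherwise all zero-price types have $G(1)=0$. The imbalance is then at most $C\|B\|_2$, and the second consequence lets us cancel it at a price of at most $C\|B\|_2$. For small $c$, no mass $y_j$ exceeds $1$. This proves \eqref{split}.

\emph{3) The three cases.} In case 1, $\Pi=1$. Then \eqref{split} gives $\Phi(cN)=0$, and Theorem~\ref{upper} applies.

For the lower bounds, we use $|K(z)|\le\|K\|_2/\sqrt{1-|z|}$. In case 2, we evaluate \eqref{bezout} at a common zero in the open disc. Only types of positive price contribute, so $\Phi(r)\ge cr$. Taking $A=0$ in \eqref{split} gives $\Phi(r)\le Cr$ for $r\le cN$.

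In case 3, let $\zeta$ be a common zero of order $m$. Evaluating \eqref{bezout} at $(1-\tau)\zeta$, with $0<\tau\le1/2$, gives
\[
r\le CN\tau^{m-1/2}+C\tau^{-1/2}\Phi(r).
\]
With $\tau^{m-1/2}=cr/N$, this yields $\Phi(r)\ge cr\sqrt\tau$.

For the upper bound, take $A(z)=r/\Pi((1-\tau)z)$ and $B=r-\Pi A$. Integrating $|A|^2$ over the unit circle gives $\|A\|_2\le Cr\tau^{1/2-m}$. The function $\Pi A/r$ is a product, over the zeros $\zeta'$ of $\Pi$, of the factors
\[
\frac{1-z/\zeta'}{1-(1-\tau)z/\zeta'}=1-\frac{\tau z/\zeta'}{1-(1-\tau)z/\zeta'}.
\]
Each factor is bounded by $2$ on the disc and differs from $1$ by at most $\sqrt\tau$ in $\|\cdot\|_2$. So $\|B\|_2\le Cr\sqrt\tau$. We choose $\tau^{m-1/2}=Cr/N$ and apply \eqref{split}. Altogether, for $0<r\le cN$,
\[
c\,r(r/N)^{\frac1{2m-1}}\le\Phi(r)\le C\,r(r/N)^{\frac1{2m-1}}.
\]
Cases 2 and 3 now follow from Corollary~\ref{main}.

\section{Proof of Proposition \ref{occur}}\label{app:occur}
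We first record a scaling rule. Let $\mathbf U$ be the transition matrix with uniform rows. Replacing both matrices $P^a$ by $(1-\tau)P^a+\tau\mathbf U$ multiplies $g(h)$ by $(1-\tau)^h$, because $b$ has zero sum. Thus
\begin{equation}
G(z)\quad\text{becomes}\quad G((1-\tau)z).\label{scale}
\end{equation}

Let $H(z)=1+\sum_{h=1}^d\beta_hz^h$ be a real polynomial with $d\ge1$, $|\beta_h|\le1/8$ and $H(1)>0$. We realize $\pm H$ as the critical marginal work functions. Choose $\tau\in(0,1)$ with $(1-\tau)^d\ge1/2$.

The states are $s^*$ and the triples $(h,a,\ell)$, with $1\le h\le d$ and $a,\ell\in\{0,1\}$. After action $a$ in $s^*$, the user visits $(1,a,\cdot),\ldots,(d,a,\cdot)$ and returns to $s^*$, whatever the later actions are. At step $h$, the label $\ell$ is drawn afresh and equals $1$ with probability $1/2+a\beta_h(1-\tau)^{-h}$. We then mix these transitions with $\mathbf U$ as above. The cost is $1$ when the action differs from the label. It is $0$ otherwise, and in $s^*$.

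Two deterministic policies have zero cost, and they differ only at $s^*$. By \eqref{scale}, their marginal work functions at $s^*$ are $H$ and $-H$. By \eqref{rate}, their frequencies differ. Choose a rational $\alpha$ strictly between them. The dual solution $W=\theta=V=0$ is then optimal and strictly complementary to a mixture of the two policies. The class is non-degenerate, and $\mathcal G_0=\{H,-H\}$.

For case 1, take $H=1$. For the other cases, let
\[
H_n(z)=1-\frac1n\sum_{h=1}^n(-z)^h .
\]
Its only zero in the closed disc is a simple zero at $-1$, and $H_n(1)=1$ for even $n$. For case 3, take $H=(H_n)^m$ with $n=2^{m+3}$. Its nonconstant coefficients are at most $2^m/n$ in absolute value. For case 2, take $H(z)=H_{32}(33z/32)$. It vanishes at $-32/33$, its nonconstant coefficients are at most $e/32$ in absolute value, and $H(1)\ge1-e/32$.

\section{Proof of Theorem \ref{perturbed}}\label{app:perturbed}
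\emph{1) The relaxed solution.} Let $s^*$ be the critical state, and let $\pi^\pm$ be the two policies of the critical class. For a user with parameters $\omega$, a given policy and a multiplier $W$, define $\theta$ and $V$ by the Poisson equation of that policy. The resulting prices \eqref{price} are smooth in $\omega$ and affine in $W$, with slope $G_s(1)$.

Take $\epsilon$ small and $W$ close to the unperturbed multiplier. All moves other than the critical ones then keep a price of at least $c$. The critical move has price
\[
G^\pm(1)\,\big(W-I(\omega)\big)\quad\text{under }\pi^\pm,
\]
where $G^-(1)\ge c$ and $G^+(1)\le-c$. The index $I(\omega)$ is the same for both policies, since at zero price they share $V$ and $\theta$. It is smooth in $\omega$. It is also affine, with slope $-1/G^-(1)$, in the coordinate $f(s^*,\pi^+(s^*))$, on which $G^\pm$ do not depend. Consequently, the law of $I$ has a bounded density. Moreover, for any neighborhood of an interior point $\omega_0$ of the ball, the part of this law that comes from the neighborhood has a density bounded below near $I(\omega_0)$.

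Start with $\pi^-$ for all users of the critical class, and switch them to $\pi^+$ in decreasing order of $I$. Let $W$ be the index of the user at which the total frequency crosses $M$. All prices are nonnegative, and mixing the two policies of this user meets the budget exactly. This dual solution is therefore optimal.

By step 1 of Appendix~\ref{app:classes}, $\alpha$ lies strictly between the two extreme frequencies of the unperturbed network. For small $\epsilon$, the crossing thus exists and leaves at least $cN$ users on each side. One of $\pi^\pm$ is not constant, so both assumptions hold. By the Glivenko--Cantelli theorem, with probability tending to $1$, $W$ lies in a fixed compact interval $J$ in the interior of the range of $I$.

\emph{2) Separating the zeros.} Each value in $J$ equals $I(\omega_0)$ for some interior point $\omega_0$ of the ball. Apply \eqref{scale} to $\omega_0$ with a small $\tau$, and adjust the cost coordinate above to restore the index. This gives an interior point $\omega_1$ with $I(\omega_1)=I(\omega_0)$.

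The function $G^-$ of $\omega_0$ has finitely many zeros in the closed disc, and none at $0$. For small $\tau$, it therefore shares no zero there with the function $G^-$ of $\omega_1$. By continuity, $\omega_0$ and $\omega_1$ have disjoint neighborhoods $B_0$ and $B_1$ with the following property. If $\bar G_0$ and $\bar G_1$ are any averages of functions $G^-$ from $B_0$ and $B_1$, then
\begin{equation}
|\bar G_0|+|\bar G_1|\ge c\quad\text{on }|z|\le1.\label{apart}
\end{equation}
By compactness, finitely many pairs $(B_0,B_1)$ serve all of $J$.

Apply Chernoff's bound to the cells of a grid of mesh $N^{-2/3}/4$ on the index axis. With probability tending to $1$, the following holds for one of these pairs and for all $t\in[N^{-2/3},c]$:
\begin{itemize}
\item each of $B_0$ and $B_1$ contains at least $ctN$ users with $W-t\le I<W$;
\item at least $ctN$ users have $W<I\le W+t$;
\item at most $CtN$ users have $|I-W|\le t$.
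\end{itemize}

\emph{3) Evaluating $\Phi$.} Let $N^{2/5}\le r\le N^{3/5}$. Choose $n=\lceil Cr\rceil$ users from each of $B_0$ and $B_1$, with indices below $W$ and within $Cn/N$ of it. Let $\bar G_0$ and $\bar G_1$ be the averages of their critical functions. By \eqref{apart} and the corona theorem, $\bar G_0A_0+\bar G_1A_1=1$ with $A_0$ and $A_1$ bounded by a constant.

Give these moves $y_j=1$, and $K_j=rA_0/n$ or $K_j=rA_1/n$ according to their group. Restore the balance with the critical moves of at most $Cn$ users whose indices lie above $W$ and within $Cn/N$ of it. All prices used are at most $Cr/N$, so $\Phi(r)\le Cr^2/N$.

Conversely, a feasible $y$ has $\sum_jy_j\ge r$, and at most $r/2$ moves have a price below $cr/N$. Hence $\Phi(r)\ge cr^2/N$. Corollary~\ref{main} completes the proof.
\end{document}
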